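\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\title{Localized boundary observability for gas giant metrics:\\ the sharp observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Obs}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{\operatorname{Op}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
We consider waves on a gas giant manifold, whose metric has the form $dx^2+x^{-\beta}g_1(x)$ near the boundary, and we record their flux on a fixed open part $\omega$ of the boundary. Suppose that $\omega$ meets every reflected ray and every geodesic of the boundary. We prove that waves of frequency at most $\lambda$ are then observable, with a constant independent of $\lambda$, in time $\tau\lambda^{\beta/2}$ for large $\lambda$. It suffices that $\tau$ exceed the length of the longest boundary geodesic missing $\omega$, divided by a constant given by a one-dimensional ground state. If $\tau$ is below the corresponding value for $\overline\omega$, some waves are invisible to all orders in $\lambda$. Neither separability nor analyticity is assumed.

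For the unit ball with sound speed $\sqrt{1-|z|^2}$ we remove the assumption on reflected rays, so that an arbitrarily thin equatorial band suffices.
\end{abstract}

\section{Introduction}

Let $X$ be a compact connected smooth manifold of dimension $n+1\geq2$ with nonempty boundary $M$. We call a smooth Riemannian metric $g$ on the interior $X^\circ$ a gas giant metric if, on a collar $(0,x_1]\times M$,
\begin{equation}\label{metric}
g=dx^2+x^{-\beta}g_1(x),\qquad\beta>0,
\end{equation}
where $x^{k-1}\partial_x^kg_1$ is bounded in $C^\infty(M)$ for every $k\geq1$ and $G=g_1(0)$ is a Riemannian metric on $M$. This covers all families $g_1$ that are smooth in $x$. It also covers the metrics $\bar g/\rho^\alpha$, $0<\alpha<2$, of~\cite{dHIKM}, for which $\beta=2\alpha/(2-\alpha)$ and $g_1$ is smooth in $x^{1+\beta/2}$. Polytropic planets have $\beta=2$.

Boundary observability for these metrics was first studied by de Hoop, Kykk\"anen and Tr\'elat~\cite{dHKT}. Their main theorem uses measurements on all of $M$. For a proper subset they point out that uniform observability fails in general. They offer two substitutes: an estimate whose cost is exponential in the tangential bandwidth, and an asymptotic estimate for a moving sensor. This leaves a basic question open. Can a sensor that sees a fixed part of the surface recover a wave stably, and for how long must it record?

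\subsection{Main results}

Let $\triangle_g$ be the Friedrichs realization of the nonnegative Laplace--Beltrami operator. Its spectrum is discrete and positive. A \emph{wave of frequency at most $\lambda$} is a solution of
\[
\partial_t^2u+\triangle_gu=0,\qquad u|_{t=0}=u_0,\qquad\partial_tu|_{t=0}=u_1,
\]
whose data are combinations of eigenfunctions with eigenvalues at most $\lambda^2$. As in~\cite{dHKT}, we set
\[
\nu=\frac12+\frac{\beta n}4,\qquad\kappa=\frac2{\beta+2},\qquad\Obs u=\lim_{x\to0^+}x^{-\beta n/2}\partial_xu .
\]
The flux $\Obs u$ is the observed quantity. We measure the wave by the conserved energy
\[
\E[u]=\|\triangle_g^{(2\nu+1)/4}u_0\|_{L^2(X)}^2+\|\triangle_g^{(2\nu-1)/4}u_1\|_{L^2(X)}^2 .
\]

Two families of curves enter the answer. When a unit speed geodesic of $g$ reaches $M$, its tangential position and momentum converge to a point of $T^*M$, and exactly one geodesic leaves $M$ with the same limit. Continuing geodesics in this way produces the \emph{reflected rays}, which are defined for all times (see Section~\ref{sec:body}). For an open set $\omega\subset M$ we consider the condition
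\begin{equation}\tag{R}\label{R}
\text{every reflected ray has a reflection point in }\omega .
\end{equation}
No bound on the time of this reflection is required. The second family consists of the geodesics of the surface $(M,G)$. For $S\subset M$, let $L(S)\in[0,\infty]$ be the supremum of the lengths of the geodesic segments of $(M,G)$ that do not meet $S$, with $L(M)=0$. By compactness, $L(\omega)<\infty$ exactly when $\omega$ meets every complete geodesic of $(M,G)$.

Finally, let $\mu_1$ be the lowest eigenvalue of the Friedrichs realization of $-\partial_x^2+(\nu^2-\frac14)x^{-2}+x^\beta$ on $(0,\infty)$, and put
\[
\boxed{c_\ast=\kappa\,\mu_1^{(\beta+2)/4}}
\]

\begin{theorem}\label{main}
Let $g$ be a gas giant metric, let $\omega\subset M$ be open and nonempty, and let $\tau>0$.
\begin{enumerate}
\item[(i)] Assume \eqref{R} and $\tau>L(\omega)/c_\ast$. There are $c,T_0>0$ such that, for every $\lambda>0$, every wave $u$ of frequency at most $\lambda$ and every $T\geq\max(T_0,\tau\lambda^{\beta/2})$,
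\begin{equation}\label{obs}
\boxed{\int_0^T\!\!\int_\omega|\Obs u|^2\,dv_G\,dt\ \geq\ c\Big(T\,\E[u]+\int_0^T\!\!\int_M|\Obs u|^2\,dv_G\,dt\Big)}
\end{equation}
\item[(ii)] Assume $\tau<L(\overline\omega)/c_\ast$. For every $N$ and every sufficiently large $\lambda$, there is a wave $u$ of frequency at most $\lambda$ with
\[
\E[u]=1,\qquad\int_0^{\tau\lambda^{\beta/2}}\!\!\int_\omega|\Obs u|^2\,dv_G\,dt\leq\lambda^{-N}.
\]
\end{enumerate}
\end{theorem}

Suppose that \eqref{R} holds and that $0<L(\overline\omega)=L(\omega)<\infty$. Then the best observability constant jumps from $O(\lambda^{-\infty})$ to order one at the time $L(\omega)\lambda^{\beta/2}/c_\ast$. This time does not depend on the interior of the planet. We make no claim at the threshold itself.

Inequality \eqref{obs} says both that the sensor recovers the energy and that it receives a fixed fraction of the signal emitted by the whole surface. We keep both terms because shallow waves produce a signal much larger than their energy, see \eqref{signal}.

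For $\beta=2$ the ground state is $x^{\nu+1/2}e^{-x^2/2}$, so that $\mu_1=n+3$ and $c_\ast=(n+3)/2$. In the simplest model of this kind, only the surface geodesics matter.

\begin{theorem}\label{ball}
Let $X$ be the unit ball of $\R^{n+1}$ with $g=|dz|^2/(1-|z|^2)$, so that $\beta=2$ and $(M,G)$ is the unit sphere. The conclusion of Theorem~\ref{main}(i) holds for every nonempty open $\omega$ and every $\tau>2L(\omega)/(n+3)$, without assumption \eqref{R}.
\end{theorem}

For example, an equatorial band of any half-width $\theta\in(0,\pi/2)$ observes this planet, and the threshold time is $2(\pi-2\theta)\lambda/(n+3)$. A cap smaller than a hemisphere fails for every $\tau$. Theorem~\ref{ball} shows that \eqref{R} is not always necessary, but it cannot simply be omitted from Theorem~\ref{main} (Remark~\ref{rem:R}).

\subsection{Related results}

The geometric control condition for nondegenerate metrics is due to Bardos, Lebeau and Rauch~\cite{BLR}. The geodesics and the spectrum of gas giants are studied in~\cite{dHIKM,CdVDdHT}, and the operator defining $\mu_1$ appears in~\cite{CdVDdHT}. The localized results of~\cite[Section 4]{dHKT} and~\cite{dHKT2} apply to arbitrary open sets. The first uses separation of variables and has an exponential cost, and the second moves the sensor and gives no rate. We take the conjugation and the observation trace from~\cite{dHKT}. We do not use its observability theorem, which is formulated with a different energy on a collar with an inner boundary.

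The closest results concern interior observation of subelliptic equations, for which waves are known not to be observable in a fixed time~\cite{Let}. On the flat cylinder, Burq and Sun~\cite{BS} found the minimal time for the Grushin--Schr\"odinger equation observed from a strip. Letrouit and Sun~\cite{LS} proved a sharp resolvent estimate for $\partial_x^2+|x|^\beta\partial_y^2$, $\beta\geq2$, in the same geometry. It corresponds to the time scale $\lambda^{\beta/2}$. They ask for the exact constant and for its geometric meaning in more general settings, and Theorem~\ref{main} answers the analogous question for gas giants. Quotients of groups of Heisenberg type are treated in~\cite{FKL}. The coexistence of an elliptic and a subelliptic flow goes back to~\cite{CdVHT}, and a corresponding pair of control conditions is used in~\cite{AS}. For analytic non-separated almost-Riemannian surfaces, a lower bound on the Schr\"odinger observation time is obtained in~\cite{BHT}. Here the degenerate set is an arbitrary closed Riemannian manifold, the observation is a trace on that set, and we obtain matching upper and lower bounds without separation of variables.

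Several tools are adapted from earlier work. A dilation commutator is used in the flat case in~\cite{LS}. Our treatment of reflections follows the semiclassical measure method of~\cite{GL}. The invisible waves come from an adiabatic reduction as in~\cite{PST}, and the unique continuation lemma is modelled on Mazzeo's theorem~\cite{Maz}.

\subsection{Structure of the article}

Section~\ref{sec:near} shows that a wave of frequency $\lambda$ and tangential frequency $r\geq\lambda$ lives at depth $(\lambda/r)^{2/\beta}$, and compares its trace with its mass. In Section~\ref{sec:proof} a virial identity shows that this wave follows the geodesics of $G$ at speed $\kappa\lambda/r$. The estimate is uniform in $r$, and the largest possible $r$ gives the speed $c_\ast\lambda^{-\beta/2}$. We combine this with propagation along reflected rays and prove Theorem~\ref{main}. Section~\ref{sec:cons} contains consequences for normal modes and long-time averages, and the proof of Theorem~\ref{ball}. Appendix~\ref{app} proves unique continuation from $\omega$.

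\section{Waves near the singular boundary}\label{sec:near}

\paragraph{Conjugation.}
Put $m_0=(\det g_1(x)/\det G)^{1/4}$ and extend $m=x^{-\beta n/4}m_0$ to a positive smooth function on $X^\circ$. We replace $u$ by $mu$ without changing its name, and $\triangle_g$ by the unitarily equivalent operator $P=m\triangle_gm^{-1}$. On the collar the measure becomes $dx\,dv_G$, and
\[
P=\B+x^\beta Q(x)+V,\qquad\B=-\partial_x^2+\frac{C_\beta}{x^2},\qquad C_\beta=\nu^2-\frac14>0 .
\]
Here $Q(x)=m_0\triangle_{g_1(x)}m_0^{-1}\geq0$ and $V=\partial_x^2m/m-C_\beta x^{-2}$. We have $Q(0)=\triangle_G$. The function $xV$ and the coefficients of $\partial_xQ$ are bounded in $C^\infty(M)$.

\paragraph{Notation.}
We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product on $X$, and $|\cdot|$, $(\cdot,\cdot)$ for those of $L^2(M)$. The norm of $L^2(\omega)$ is $|\cdot|_\omega$. Functions on the collar are viewed as $L^2(M)$-valued functions of $x$, and a prime denotes $\partial_x$. A \emph{cutoff} is a function $\chi\in C_c^\infty([0,x_1);[0,1])$ equal to $1$ near $0$. Let $\mathcal H_\lambda$ and $\W_\lambda$ be the spectral subspaces of $\sqrt P$ for $[0,\lambda]$ and $[\lambda-1,\lambda+1]$. We set
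\[
\Lambda=\sqrt{\triangle_G},\qquad Z=\lambda^{-2/\kappa}\triangle_G,\qquad r_\lambda=(\lambda^2/\mu_1)^{1/(2\kappa)},
\qquad\text{so that}\quad\frac{\kappa\lambda}{r_\lambda}=c_\ast\lambda^{-\beta/2}.
\]
In all lemmas and propositions $\lambda$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on cutoffs and symbols, but not on $\lambda$, $r$, $u$ or time. We use the standard semiclassical calculus on $M$, see~\cite{Zw}, with a quantization $\Op$ that is self-adjoint on real symbols.

\subsection{Localization in depth and in tangential frequency}

Let $q$ be the quadratic form of $P$. If $w$ is in the form domain and is supported in $\{x\leq x_2\}$, then $|q[w]-q_0[w]|\leq Cx_2\,q_0[w]$, where
\begin{equation}\label{form}
q_0[w]=\|w'\|^2+C_\beta\|w/x\|^2+\|x^{\beta/2}\Lambda w\|^2\geq\mu_1\|\Lambda^\kappa w\|^2 .
\end{equation}
The last inequality holds because a dilation conjugates $\B+r^2x^\beta$ to $r^{2\kappa}(\B+x^\beta)$. We take $x_1$ small, so that $q\asymp q_0$ on the collar. For a real function $\phi\in C_c^\infty([0,x_1))$ we have the identity
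\begin{equation}\label{ims}
q[\phi v]=\Re\langle\phi Pv,\phi v\rangle+\|\phi'v\|^2 .
\end{equation}
In particular $\|\chi u'\|+\|\chi u/x\|\lesssim\lambda\|u\|$ on $\mathcal H_{2\lambda}$.

Let $B$ be a compactly microlocalized operator on $M$ with semiclassical parameter $1/r\leq1$, and let $\tilde\psi(|\eta|)=1$ near its microsupport. The calculus gives, for every $N$,
\begin{equation}\label{comm}
|[P,B]v(x)|\lesssim\Big(rx^\beta+\frac1{rx}\Big)\big(|\tilde\psi(\Lambda/r)v(x)|+r^{-N}|v(x)|\big).
\end{equation}
If $B=\psi(\Lambda/r)$, it suffices that $\tilde\psi=1$ near the support of the derivative of $\psi$. In that case $B$ commutes with $Q(0)$, so $x^\beta$ can be replaced by $x^{\beta+1}$.

\begin{lemma}\label{loc}
Let $u\in\mathcal H_{2\lambda}$ with $\|u\|\leq1$, let $\chi$ be a cutoff and let $k\geq0$ be an integer.
\begin{enumerate}
\item[(a)] Let $\psi\in C_c^\infty(0,\infty)$, $r\geq1$, $v=\psi(\Lambda/r)u$ and $\varrho=rx^{\beta/2}+r^\kappa$. Then $\|\chi\varrho^kv\|+\lambda^{-1}\|\chi\varrho^kv'\|\lesssim\lambda^k$.
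\item[(b)] $\|\chi Z^ku\|\lesssim1$.
\item[(c)] If $u\in\W_\lambda$ and $\delta>0$, then $\|\chi\one_{\Lambda\geq(1+\delta)r_\lambda}u\|=O(\lambda^{-\infty})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume that $\|\chi\varrho^kv\|\lesssim\lambda^k$ for all $u$, $\psi$ and $\chi$. This is true for $k=0$. Apply \eqref{ims} with $\phi=\chi r^k(x+Dr^{-\kappa})^{k\beta/2}$. We have
\[
\|\phi'v\|\leq\frac{k\beta}{2D}r^\kappa\|\phi v\|+C_D\lambda^k ,
\]
and by \eqref{form} the first term is absorbed for a large fixed $D$. Write $Pv=\psi Pu+[P,\psi]u$. The assumption, applied to $\lambda^{-2}Pu$ and to $\tilde\psi(\Lambda/r)u$, and \eqref{comm} give
\[
q[\phi v]\lesssim\lambda^{2k+2}+\lambda^k\|(rx^\beta+x^{-1})\phi v\|\lesssim\lambda^{2k+2}+\lambda^kq[\phi v]^{1/2}.
\]
Hence $\|\varrho\phi v\|^2+\|(\phi v)'\|^2\lesssim q[\phi v]\lesssim\lambda^{2k+2}$. This proves the assumption for $k+1$ and the bound on $v'$.

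(b) Sum (a) over dyadic $r\geq\lambda^{1/\kappa}$, using $\varrho\geq r^\kappa$.

(c) Assume the bound $O(\lambda^{-N})$ for all $u$, $\delta$ and $\chi$. This is true for $N=0$. By (a), each region $x\geq x_2>0$ contributes $O(\lambda^{-\infty})$, so we may take $\chi$ with small support. Let $\psi$ be smooth, with $\psi=0$ on $[0,1+\delta/2]$ and $\psi=1$ on $[1+\delta,\infty)$. Put $w=\chi\psi(\Lambda/r_\lambda)u$. By \eqref{form}, $q[w]\geq(1+c)\lambda^2\|w\|^2$ for some $c>0$. The function $\lambda^{-1}(P-\lambda^2)u$ is bounded in $\W_\lambda$. Therefore \eqref{ims}, and \eqref{comm} for $1-\psi$, give
\[
q[w]\lesssim q[w]-\lambda^2\|w\|^2\lesssim\lambda^{1-N}\|w\|+\lambda^{-N}q[w]^{1/2}+\lambda^{-2N}.
\]
Thus $\lambda^2\|w\|^2\leq q[w]\lesssim\lambda^{-2N}$, which is the bound for $N+1$.
\end{proof}

\subsection{The observation trace}

\begin{lemma}\label{trace}
Let $u\in\mathcal H_{2\lambda}$ with $\|u\|\leq1$, and fix $R>0$. Write $u(s/\lambda)=s^{\nu+1/2}A(s)$. Then $|Z^kA|+|Z^k\partial_sA|\lesssim\lambda^{1/2}$ on $(0,R]$ for every $k\geq0$.
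\end{lemma}

\begin{proof}
In the variable $s$, the function $U(s)=u(s/\lambda)$ satisfies
\[
\B U=F,\qquad F=\lambda^{-2}(Pu)(s/\lambda)-s^\beta\lambda^{-2/\kappa}QU-\lambda^{-2}VU,
\]
and $\lambda^{-2}V=O(1/(\lambda s))$. Lemma~\ref{loc}(b) gives $|Z^kU|^2\leq2\|Z^{2k}\chi u\|\,\|(\chi u)'\|\lesssim\lambda$. Suppose that $|Z^kU|\lesssim\lambda^{1/2}s^p$ for all $k$ and all $u$, where $0\leq p\leq\nu+\frac12$. Then $|Z^kF|\lesssim\lambda^{1/2}s^{p-1}$. Since $\partial_s(s^{2\nu+1}\partial_sA)=-s^{\nu+1/2}F$, we have
\begin{equation}\label{volterra}
\partial_sA(s)=-s^{-2\nu-1}\int_0^s\sigma^{\nu+1/2}F(\sigma)\,d\sigma .
\end{equation}
There is no constant of integration, because it would add an unbounded multiple of $s^{1/2-\nu}$ to $U$. Thus $|Z^k\partial_sA|\lesssim\lambda^{1/2}s^{p-\nu-1/2}$. Integrating from $s=R$, we can replace $p$ by any $\tilde p\leq\nu+\frac12$ with $\tilde p<p+1$. Finitely many steps lead to $p=\nu+\frac12$, and the lemma follows.
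\end{proof}

We define the normalized trace $\gamma u=A(0)$. Undoing the conjugation gives
\begin{equation}\label{gamma}
\boxed{\Obs u=2\nu\lambda^{\nu+1/2}\gamma u}\qquad\text{and}\qquad|\gamma u|\lesssim\lambda^{1/2}.
\end{equation}
If $B$ is any operator of norm at most one on $L^2(M)$, then
\begin{equation}\label{interp}
|B\gamma u|\lesssim\lambda^{1/2}\|\chi Bu\|^{1/(\nu+2)} .
\end{equation}
Indeed, averaging $BA$ over $[s/2,s]$ gives $|B\gamma u|\lesssim\lambda^{1/2}(s+s^{-\nu-1}\|\chi Bu\|)$ for $s\leq1$, and we optimize in $s$.

\subsection{Trace, mass and the virial identity}

From now on $u\in\W_\lambda$, $\|u\|=1$, and $\chi$ is a fixed cutoff. For $\lambda\leq r\leq2r_\lambda$ we put
\[
h=1/r,\qquad\ell=(\lambda/r)^{2/\beta},\qquad\text{so that}\quad r^2\ell^\beta=\lambda^2\quad\text{and}\quad h\leq\lambda^{-1}\lesssim\ell\leq1 .
\]
An operator \emph{of scale $r$} is an operator $B=\psi(h\Lambda)B_0$, where $\psi\in C_c^\infty(0,\infty)$ is fixed and $B_0$ lies in a bounded set of $h$-pseudodifferential operators of order zero. A \emph{low-pass} operator is defined in the same way, with $r=\lambda$ and with $\psi\in C_c^\infty([0,\infty))$ equal to $1$ near $0$. In both cases we set
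\[
w=\chi Bu,\qquad f=(\B+x^\beta Q-\lambda^2)w,\qquad\n=\|w\|+\ell .
\]
We have $f=\chi B(P-\lambda^2)u+\chi[P,B]u-Vw-[\partial_x^2,\chi]Bu$ and $\varrho/\lambda\geq(x/\ell)^{\beta/2}$. Hence \eqref{comm} and Lemma~\ref{loc}(a) give
\begin{equation}\label{fbounds}
\|f\|\lesssim\lambda,\qquad\|xf\|\lesssim\lambda\ell,\qquad\|x^pw\|\lesssim\ell^p\quad(p\geq0).
\end{equation}
In the low-pass case $\ell=1$ and Lemma~\ref{loc} is not needed. Introduce the densities
\[
e(x)=|w|^2+\lambda^{-2}|w'|^2,\qquad\Theta(x)=\lambda^{-2}x^\beta(Qw,w),\qquad\mathcal F=e-\Theta .
\]
Pairing $f$ with $w$, and differentiating $\mathcal F$, we obtain
\begin{gather}
\|w'\|^2+C_\beta\|w/x\|^2+\lambda^2\!\int\Theta\,dx=\lambda^2\|w\|^2+\Re\langle f,w\rangle,\label{energy}\\
\lambda^2\mathcal F'=-((x^\beta Q)'w,w)+2C_\beta x^{-2}\Re(w,w')-2\Re(f,w').\label{rellich}
\end{gather}
In particular $\|w'\|\lesssim\lambda\n$. By Lemma~\ref{trace}, $w=O(x^{\nu+1/2})$ and $w'=O(x^{\nu-1/2})$, so integrations by parts produce no terms at $x=0$.

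\begin{lemma}\label{upper}
Let $B$ be of scale $r$ or low-pass, and fix $R>0$. There is $\delta_0>0$ such that
\begin{equation}\label{shallow}
e(x)\lesssim|B\gamma u|^2+x+\lambda^{-1}\qquad\text{for }0<x\leq\max(\delta_0\ell,R/\lambda).
\end{equation}
Moreover $|B\gamma u|^2\lesssim\ell^{-1}\|w\|^2+\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: the layer $x\leq R/\lambda$.} The range of $B$ lies in a spectral subspace on which $Z$ is uniformly bounded, and $[Z,B]=O(r\lambda^{-2/\kappa})=O(\lambda^{-1})$. Apply Lemma~\ref{trace} to $u$ and to $\lambda^{-1}(P-\lambda^2)u$. Since $Q(x)-Q(0)=O(x)$, we get
\[
|(\B+s^\beta Z-1)BU|\lesssim\lambda^{-1/2}s^{\nu-1/2}.
\]
Let $\Phi(s,z)$ solve $(\B+s^\beta z-1)\Phi=0$ with $\Phi\sim s^{\nu+1/2}$ at $0$. The function $d=s^{-\nu-1/2}(BU-\Phi(s,Z)B\gamma u)$ vanishes at $0$. Formula \eqref{volterra} gives $|\partial_sd(s)|\lesssim\sup_{[0,s]}|d|+\lambda^{-1/2}$. By Gronwall's lemma,
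\[
(BU,\partial_sBU)=(\Phi,\partial_s\Phi)(s,Z)\,B\gamma u+O(\lambda^{-1/2}).
\]
This proves \eqref{shallow} for $x\leq R/\lambda$. The functions $\Phi$ and $\partial_s\Phi$ have no common zero with $s>0$. Hence also $|B\gamma u|^2\lesssim e(s_0/\lambda)+\lambda^{-1}$ for each fixed $s_0>0$.

\emph{Step 2: the layer $x\leq\delta_0\ell$.} Since $\Theta\lesssim(x/\ell)^\beta|w|^2$, we can choose $\delta_0$ so that $\mathcal F\asymp e$ there. Then \eqref{rellich} gives
\[
|\mathcal F'|\lesssim(\ell^{-\beta}x^{\beta-1}+\lambda^{-1}x^{-2})\mathcal F+\lambda^{-1}|f|\mathcal F^{1/2}.
\]
Fix $s_0>0$ such that $s_0/\lambda\leq\delta_0\ell/2$ for all $r$. The coefficient of $\mathcal F$ has bounded integral over $[s_0/\lambda,\delta_0\ell]$, and $\lambda^{-1}\int_0^x|f|\lesssim x^{1/2}$. Gronwall's lemma in both directions and Step~1 give $e(x)+x\asymp|B\gamma u|^2+x$ on that interval. This proves \eqref{shallow}. For the last assertion, average over $[\delta_0\ell/2,\delta_0\ell]$ and use $\int e\,dx\lesssim\n^2$.
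\end{proof}

\begin{lemma}\label{lower}
If $B$ is of scale $r$, then
\begin{gather}
\boxed{\langle x^\beta\triangle_Gw,w\rangle=\kappa\lambda^2\|w\|^2+O(\lambda^2\ell\n)}\label{virial}\\
\ell^{-1}\|w\|^2\lesssim|B\gamma u|^2+\ell.\label{lowerbound}
\end{gather}
\end{lemma}

\begin{proof}
Multiply \eqref{rellich} by $x$ and integrate. This yields
\[
(1+\beta)\lambda^2\!\int\Theta=\|w'\|^2+C_\beta\|w/x\|^2+\lambda^2\|w\|^2-2\Re\langle xf,w'\rangle-\langle x^{\beta+1}Q'w,w\rangle .
\]
By \eqref{fbounds}, the last two terms and $\langle f,w\rangle$ are $O(\lambda^2\ell\n)$. Adding \eqref{energy} gives $(2+\beta)\int\Theta=2\|w\|^2+O(\ell\n)$. Replacing $Q(x)$ by $\triangle_G$ costs an error of the same size, which proves \eqref{virial}.

The tangential frequencies of $w$ are comparable to $r$. Thus $\Theta\asymp(x/\ell)^\beta|w|^2$ and $|(Q'w,w)|\leq C(Qw,w)$, with $C$ depending only on $g$. Since $x_1$ is small, $\lambda^{-2}((x^\beta Q)'w,w)\geq\beta\Theta/(2x)$. Also $2\lambda^{-1}|(w,w')|\leq e=\mathcal F+\Theta$. For $x\geq R/\lambda$ with $R=4C_\beta/\beta$, identity \eqref{rellich} therefore implies
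\[
\mathcal F'-\frac{C_\beta}{\lambda x^2}\mathcal F\leq-\frac\beta4\frac\Theta x+2\lambda^{-2}|f||w'| .
\]
Multiply by the bounded factor $\exp(C_\beta/(\lambda x))$ and integrate over $[R/\lambda,x_1]$. On $(0,R/\lambda]$ use \eqref{shallow} and $\lambda\ell\gtrsim1$. We obtain
\[
\int x^{-1}\Theta\,dx\lesssim|B\gamma u|^2+\n .
\]
Pairing $f$ with $xw$ gives $\int x\Theta\leq\int x|w|^2+O(\ell\n/\lambda)$. Since $x|w|^2\leq\frac12x\Theta+C\ell|w|^2$, it follows that $\int x\Theta\lesssim\ell\n^2$. By the virial identity and the Cauchy--Schwarz inequality,
\[
\n^2\lesssim\int\Theta+\ell\n\lesssim\ell^{1/2}\n\,(|B\gamma u|^2+\n)^{1/2}+\ell\n .
\]
Hence $\n^2\lesssim\ell|B\gamma u|^2+\ell^2$, which is \eqref{lowerbound}.
\end{proof}

\paragraph{Dyadic decomposition.}
Fix $\delta\in(0,\frac12)$ and $\psi\in C_c^\infty((\frac14,1+\delta);[0,1])$ with $\psi=1$ on $[\frac12,1]$. Let $r$ run over the numbers $2^{-j}(1+\delta)r_\lambda\geq\lambda$, $j\geq0$, and put $w_r=\chi\psi(\Lambda/r)u$. The corresponding depths $\ell_r$ have a bounded sum. Lemma~\ref{upper} gives $|\one_{\Lambda\leq\lambda}\gamma u|\lesssim1$. By Lemma~\ref{loc}(c) and \eqref{interp}, tangential frequencies above $(1+\delta)r_\lambda$ contribute $O(\lambda^{-\infty})$ to $\gamma u$. Lemmas~\ref{upper} and~\ref{lower} now give
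\begin{equation}\label{signal}
1+|\gamma u|^2\asymp1+\sum_r|\psi(\Lambda/r)\gamma u|^2\asymp1+\sum_r\ell_r^{-1}\|w_r\|^2 .
\end{equation}
In particular, uniformly in $D\geq1$,
\begin{equation}\label{tight}
\|\chi\one_{\Lambda\geq D\lambda}u\|^2\lesssim D^{-2/\beta}(1+|\gamma u|^2)+O(\lambda^{-\infty}).
\end{equation}

\section{Localized observability for gas giants}\label{sec:proof}

\paragraph{Setting.}
In Sections~\ref{sec:surface} and~\ref{sec:body} we consider $u(t)=e^{-it\sqrt P}u(0)$ with $u(0)\in\W_\lambda$ of norm one. The estimates of Section~\ref{sec:near} apply at each time.

\subsection{Propagation along the geodesics of the surface}\label{sec:surface}

Let $Y$ be the Hamiltonian vector field of $\kappa\log|\eta|_G$ on $T^*M\setminus0$, and let $\Psi_s$ be its flow. This flow preserves $|\eta|$ and follows the geodesics of $G$ at speed $\kappa/|\eta|$.

\begin{proposition}\label{transport}
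Let $w=w_r$ and $\n(t)=\|w(t)\|+\ell$. For all $t,t_0$,
\begin{equation}\label{growth}
\n(t)\lesssim\n(t_0)+\ell\lambda h|t-t_0| .
\end{equation}
Fix $S>0$ and a real symbol $a\in C_c^\infty(T^*M\setminus0)$. If $s=\lambda h(t-t_0)\in[0,S]$, then
\begin{equation}\label{egorov}
\langle\Op(a)w(t),w(t)\rangle=\langle\Op(a\circ\Psi_s)w(t_0),w(t_0)\rangle+O(\ell\,\n(t_0)).
\end{equation}
\end{proposition}

\begin{proof}
We have $(\partial_t^2+P)w=[P,\chi\psi(h\Lambda)]u$. By the improved form of \eqref{comm} and Lemma~\ref{loc}(a), the norm of the right-hand side is
\[
\lesssim r\ell^{\beta+1}+\lambda h+\lambda\ell^{1+\beta/2}\lesssim\lambda^2h\ell .
\]
For $A=\Op(a)$ or $A=1$, define $J_A=\lambda^{-1}\Re\langle i\partial_tw,Aw\rangle$. Since $\|i\partial_tw-\lambda w\|\lesssim1$,
\begin{equation}\label{charge}
J_A=\langle Aw,w\rangle+O(\ell\n),\qquad\frac{dJ_A}{dt}=\frac1{2\lambda}\langle i[P,A]w,w\rangle+O(\lambda h\ell\n).
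\end{equation}
Take $A=1$, and let $\bar\n$ be the maximum of $\n$ between $t_0$ and $t$. Then $\bar\n^2\lesssim\n(t_0)^2+\ell(1+\lambda h|t-t_0|)\bar\n$, which gives \eqref{growth}.

Now let $A=\Op(a)$ and $A_1=\Op(Ya)$. In operator norm on $L^2(M)$,
\[
i[P,A]=\frac{2h}\kappa x^\beta A_1\triangle_G+O\big(x^\beta+rx^{\beta+1}+h/x\big).
\]
By \eqref{fbounds} and $\|w/x\|\lesssim\lambda$, the remainder contributes $O(\lambda h\ell\n)$ to \eqref{charge}. Choose $\tilde\psi\in C_c^\infty(0,\infty)$ real and equal to $1$ on the support of $\psi$. The operators $\tilde\psi(h\Lambda)(1\pm A_1)\psi(h\Lambda)$ are of scale $r$. Applying \eqref{virial} to both and subtracting, we get
\[
\Re\langle x^\beta\triangle_Gw,A_1w\rangle=\kappa\lambda^2\langle A_1w,w\rangle+O(\lambda^2\ell\n).
\]
Consequently
\[
\frac d{dt}J_{\Op(a)}=\lambda h\,J_{\Op(Ya)}+O(\lambda h\ell\n),
\]
uniformly for $a$ in a bounded set of symbols with fixed compact support. Use this at time $t_1\in[t_0,t]$ with the symbol $a\circ\Psi_{\lambda h(t-t_1)}$. The derivative of the symbol cancels the main term. Integration in $t_1$ and \eqref{growth} give \eqref{egorov}.
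\end{proof}

Since $\lambda h\leq1$, estimates \eqref{signal} and \eqref{growth} imply
\begin{equation}\label{tempered}
|\gamma u(t)|^2\lesssim|\gamma u(t_0)|^2+1+|t-t_0|^2 .
\end{equation}

\begin{proposition}\label{surface}
Let $\tau>L(\omega)/c_\ast$. There is $C_1$ such that, for $T\geq\tau\lambda^{\beta/2}$,
\[
\int_0^T|\gamma u|^2\,dt\leq C_1\int_0^T|\gamma u|_\omega^2\,dt+C_1T .
\]
\end{proposition}

\begin{proof}
Choose $L>L(\omega)$ and $\delta$ with $(1+2\delta)^2L\leq c_\ast\tau$. By compactness of $S^*M$, there is $b\in C_c^\infty(\omega;[0,1])$ such that the integral of $b^2$ over geodesic segments of length $L$ has a positive lower bound. Put $S=(1+2\delta)L/\kappa$ and $T_r=S/(\lambda h)$. For every dyadic $r$,
\[
T_r\leq(1+2\delta)^2L\,\frac{r_\lambda}{\kappa\lambda}\leq T .
\]
Let $a=b^2\tilde\psi(|\eta|)$, where $\tilde\psi\geq0$ is supported in $(\frac18,1+2\delta)$ and equals $1$ near the support of $\psi$. The mean of $a\circ\Psi_s$ over $[0,S]$ is at least $c\tilde\psi(|\eta|)$. Average \eqref{egorov} over $I=[t_0,t_0+T_r]$ and apply the sharp G\aa rding inequality. This gives
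\[
\frac1{T_r}\int_I\|bw_r\|^2\,dt\geq c\|w_r(t_0)\|^2-C\ell\,\n(t_0).
\]
With \eqref{growth}, we deduce
\[
\int_I\n^2\,dt\lesssim T_r\,\n(t_0)^2\lesssim\int_I(\|bw_r\|^2+\ell^2)\,dt .
\]
Cover $[0,T]$ by such subintervals, with overlap at most two. Note that $\|bw_r\|\leq\|\chi\psi(h\Lambda)bu\|+Ch$. Apply Lemma~\ref{upper} to $\psi(h\Lambda)$ and \eqref{lowerbound} to $\psi(h\Lambda)b$. We obtain
\[
\int_0^T|\psi(\Lambda/r)\gamma u|^2\,dt\lesssim\int_0^T|\psi(\Lambda/r)b\gamma u|^2\,dt+\ell_rT .
\]
Summing over $r$ and using \eqref{signal} finishes the proof.
\end{proof}

\subsection{Propagation along reflected rays}\label{sec:body}

Let $p_x(y,\eta)$ be the dual metric of $g_1(x)$. In the collar, unit speed geodesics satisfy
\[
\dot x=\xi,\qquad(\dot y,\dot\eta)=\tfrac12x^\beta H_{p_x},\qquad\xi^2+x^\beta p_x=1 .
\]
Hence $|\eta|_G$ is uniformly Lipschitz in time. For bounded $\eta$ and small $x$, we can use $\tilde x=x\operatorname{sgn}\xi$ as the independent variable. The equation for $(y,\eta)$ is then continuous in $\tilde x$ and smooth in $(y,\eta)$, so its solutions cross $\tilde x=0$ uniquely. This defines a continuous complete flow $\mathcal G_t$ on $S^*X^\circ\sqcup T^*M$, which crosses $T^*M=\{\tilde x=0\}$ transversally. Its orbits are the reflected rays.

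\begin{proposition}\label{body}
Assume \eqref{R} and let $K>0$. There are $T_K,c_K,\lambda_K>0$ such that, for $\lambda\geq\lambda_K$,
\[
|\gamma u(0)|\leq K\quad\Longrightarrow\quad\int_{-T_K}^{T_K}|\gamma u|_\omega^2\,dt\geq c_K .
\]
\end{proposition}

\begin{proof}
Otherwise there is a sequence with $\lambda\to\infty$, $|\gamma u(0)|\leq K$, and $|\gamma u|_\omega\to0$ in $L^2_{\rm loc}(\R)$.

\emph{Step 1: the interior measure.} The functions $e^{i\lambda t}u(t)$ are uniformly Lipschitz in $L^2(X)$. Along a subsequence, $u(t)$ therefore has a semiclassical measure $\mathfrak m_t$ on $T^*X^\circ$, at scale $1/\lambda$, for every $t$, and $\mathfrak m_t$ is vaguely continuous in $t$. By ellipticity, $\mathfrak m_t$ is carried by $S^*X^\circ$, and no mass escapes to infinite frequency over compact subsets of $X^\circ$. On $\W_\lambda$ we have $\sqrt P=\lambda+(P-\lambda^2)/(2\lambda)+O(\lambda^{-1})$. The usual commutator argument then shows that $\mathfrak m=\mathfrak m_t\,dt$ is locally invariant under the space-time geodesic flow on $\R\times S^*X^\circ$.

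We claim that $\mathfrak m_0\neq0$. By \eqref{tight}, for a large fixed $D$ the frequencies $\Lambda\geq D\lambda$ carry mass at most $1/4$ near $M$ at time $0$. By Lemma~\ref{upper} for a low-pass operator, the other frequencies carry mass at most $C_Dx_2$ in $\{x\leq x_2\}$, for small $x_2$. So a fixed compact subset of $X^\circ$ carries mass at least $1/2$.

\emph{Step 2: the reflection law.} Let $a\in C_c^\infty(T^*M)$, and let $B=\psi_0(\Lambda/\lambda)\Op(a)$ be a low-pass operator with $\psi_0(|\eta|)=1$ on the support of $a$. Put $w=\chi Bu$ and $j=\lambda^{-1}\Im(w',w)$. Then $j(0)=0$ and $j'=-\lambda^{-1}\Im(f,w)$. For small $x$, Lemma~\ref{upper} gives
\begin{equation}\label{flux}
|w(x)|^2\lesssim|B\gamma u|^2+x+\lambda^{-1}\lesssim1,\qquad|j(x)|\lesssim x^{1/2}.
\end{equation}
Near $\R\times T^*M$ use the flow coordinates $(t,z,s)\mapsto(t+s,\mathcal G_sz)$, $z\in T^*M$. By invariance, $\mathfrak m=\sigma^\pm\otimes ds$ on $\pm s>0$, for Radon measures $\sigma^\pm$ on $\R\times T^*M$. As $s\to0^\pm$ we have $x/|s|\to1$ and $\xi\to\pm1$, locally uniformly.

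Take nonnegative functions $\zeta\in C_c^\infty(\R)$ and $\theta\in C_c^\infty(1,2)$ with $\int\theta=1$. Integrate $|w|^2$ and $j$ against $\zeta(t)\varepsilon^{-1}\theta(x/\varepsilon)$. As $\lambda\to\infty$, these densities are replaced by $|a|^2\,d\mathfrak m$ and $\xi|a|^2\,d\mathfrak m$. As $\varepsilon\to0$, the two integrals then tend to
\[
\int\zeta|a|^2\,d(\sigma^++\sigma^-)\qquad\text{and}\qquad\int\zeta|a|^2\,d(\sigma^+-\sigma^-).
\]
The second limit is zero by \eqref{flux}, so $\sigma^+=\sigma^-$. Hence $\mathfrak m$, extended by zero on $\R\times T^*M$, is invariant under the reflected flow.

If $a$ is supported over $\omega$, then $|B\gamma u|\lesssim|\gamma u|_\omega+O(\lambda^{-\infty})$, and the first limit is also zero. Thus $\mathfrak m$ vanishes near every reflection in $\omega$. By \eqref{R} and invariance, $\mathfrak m=0$. Continuity in $t$ gives $\mathfrak m_0=0$, contradicting Step~1.
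\end{proof}

\subsection{Proof of Theorem~\ref{main}(i)}\label{sec:sum}

\emph{Step 1: one frequency window.} Fix $\tau_1$ with $L(\omega)/c_\ast<\tau_1<\tau$. Let $u$ be as in the last two subsections, and let $T\geq\tau_1\lambda^{\beta/2}$. Proposition~\ref{body}, translated in time, gives
\[
1\leq K^{-2}|\gamma u(t)|^2+c_K^{-1}\int_{t-T_K}^{t+T_K}|\gamma u|_\omega^2 .
\]
Integrating over $[T_K,T-T_K]$, we get for large $\lambda$
\begin{equation}\label{onlyR}
\frac T2\leq K^{-2}\int_0^T|\gamma u|^2\,dt+C_K\int_0^T|\gamma u|_\omega^2\,dt .
\end{equation}
This is the only place where \eqref{R} is used. Take $K^2=4C_1$, with $C_1$ from Proposition~\ref{surface} for $\tau_1$. The two estimates combine to give
\begin{equation}\label{window}
T+\int_0^T|\gamma u|^2\,dt\lesssim\int_0^T|\gamma u|_\omega^2\,dt .
\end{equation}

\emph{Step 2: decomposition of a general wave.} Now let $u$ be any wave of frequency at most $\lambda$, and let $T\geq\max(T_0,\tau\lambda^{\beta/2})$. Choose a real $\phi\in C_c^\infty(-1,1)$ with $\sum_{k\in\Z}\phi(\cdot-k)^2=1$. Put
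\[
u_k=\phi(i\partial_t-k)u,\qquad F=\Obs u,\qquad F_k=\Obs u_k,\qquad\E_k=\E[u_k].
\]
Then $\E[u]=\sum\E_k$. We claim that, uniformly in $k$,
\begin{gather}
\int_0^T|F_k|^2\,dt+T\E_k\lesssim\int_0^T|F_k|_\omega^2\,dt,\label{k1}\\
|F_k(t)|^2\lesssim|F_k(t_0)|^2+(1+|t-t_0|^2)\E_k.\label{k2}
\end{gather}
Let $|k|\geq k_0$, with $k_0$ large and fixed. If $u_k\neq0$, then $|k|\leq\lambda+1$, so $T\geq\tau_1|k|^{\beta/2}$. Either $u_k$ or its complex conjugate has the form $e^{-it\sqrt P}v$ with $v\in\W_{|k|}$. The claims follow from \eqref{window}, \eqref{tempered} and \eqref{gamma}.

For $|k|<k_0$ the waves $u_k$ lie in a fixed finite-dimensional space, so \eqref{k2} is clear. Write $u_k=\sum_je^{-it\lambda_j}\varphi_j$ with distinct real $\lambda_j$. Then $T^{-1}\int_0^T|F_k|_\omega^2=\sum_j|\Obs\varphi_j|_\omega^2+O(\E_k/T)$. Lemma~\ref{uc} gives \eqref{k1} when $T_0$ is large.

\emph{Step 3: summation.} For a Schwartz function $\check\phi$ we have $F_k(t)=\int\check\phi(s)e^{-iks}F(t-s)\,ds$. These are the Fourier coefficients of a periodization. Parseval's identity and the Cauchy--Schwarz inequality give
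\[
\sum_k|F_k(t)|^2\lesssim\int\langle s\rangle^{-6}|F(t-s)|^2\,ds .
\]
Let $\vartheta>0$ be an integrable weight with $\vartheta(t)\lesssim\langle t-s\rangle^4\vartheta(s)$. Then
\begin{equation}\label{LP}
\sum_k\int\vartheta|F_k|^2\,dt\asymp\int\vartheta|F|^2\,dt,
\end{equation}
and the same holds with $|\cdot|_\omega$. The upper bound follows from the preceding estimate. For the lower bound, write $\int\vartheta|F|^2=\sum_k\int(F_k,(\vartheta F)_k)$ and apply the upper bound to $\vartheta F$ with the weight $1/\vartheta$.

We use the weights $\vartheta_0=\langle t\rangle^{-4}+\langle t-T\rangle^{-4}$ and $\vartheta_1=\one_{[0,T]}+\vartheta_0$, whose constants do not depend on $T$. Put $\Sigma=\sum_k(\int_0^T|F_k|^2+T\E_k)$. Average \eqref{k2} over the times $t_0\in[0,T]$ within $T^{1/3}$ of each endpoint. This gives
\[
\sum_k\int\vartheta_0|F_k|^2\,dt\lesssim\sum_k\big(|F_k(0)|^2+|F_k(T)|^2+\E_k\big)\lesssim T^{-1/3}\Sigma .
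\]
By \eqref{LP} and \eqref{k1},
\[
\int_0^T|F|^2\,dt+T\E[u]\lesssim\Sigma\lesssim\int\vartheta_1|F|_\omega^2\,dt\lesssim\int_0^T|F|_\omega^2\,dt+T^{-1/3}\Sigma .
\]
The last term is absorbed when $T_0$ is large. This proves \eqref{obs}.\qed

\subsection{Proof of Theorem~\ref{main}(ii)}\label{sec:sharp}

Choose a closed geodesic segment $\Gamma$ of length $L>c_\ast\tau$ that does not meet $\overline\omega$. We construct a wave that is in the ground state in the normal variable and travels along $\Gamma$. Fix a large integer $N_1$.

\emph{Step 1: rescaling.} For a small $\delta>0$, put
\[
h^{-1}=(1-\delta)r_\lambda,\qquad\varepsilon=h^\kappa,\qquad x=\varepsilon\sigma,\qquad s=ht/\varepsilon .
\]
Then $\varepsilon^2\lambda^2=(1-\delta)^{-2\kappa}\mu_1>\mu_1$. The time $\tau\lambda^{\beta/2}$ corresponds to $s=S:=\tau(\varepsilon\lambda)^{\beta/2}$, which does not depend on $\lambda$. We fix $\delta$ so that
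\begin{equation}\label{distance}
\kappa\sqrt{\mu_1}\,S=(1-\delta)^{-\kappa\beta/2}c_\ast\tau<L .
\end{equation}
For $\sigma\leq\varepsilon^{-1/2}$, the operator $\varepsilon^2P$ coincides with the following operator on $(0,\infty)\times M$:
\[
\mathcal P=\B+\sigma^\beta h^2Q\big(\min(\varepsilon\sigma,\sqrt\varepsilon)\big)+\varepsilon^2V(\varepsilon\sigma,y)\one_{\sigma\leq\varepsilon^{-1/2}} .
\]
We regard $\mathcal P$ as an $h$-differential operator on $M$ with operator coefficients, and $\varepsilon$ as a parameter.

On compact subsets of $T^*M\setminus0$, its principal symbol $\mathcal P_0(y,\eta)$ differs from $\B+\sigma^\beta|\eta|^2$ by a potential that is $O(\sqrt\varepsilon\,\sigma^\beta+\varepsilon/\sigma)$ with all its derivatives in $(y,\eta)$. This is a form perturbation of relative size $O(\sqrt\varepsilon)$. The lowest eigenvalue $\alpha_0^2$ of $\mathcal P_0$ is therefore simple and uniformly isolated, and $\alpha_0\to\sqrt{\mu_1}|\eta|^\kappa$ in $C^\infty_{\rm loc}$. Let $\mathbf e_0(y,\eta)$ be the positive normalized eigenfunction.

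Let $\mathscr S_0$ be the space of $v$ with $\sigma^kv\in L^2(0,\infty)$ for all $k\geq0$. Let $\mathscr S$ be the space of $v\in\mathscr S_0$ in the Friedrichs domain of $\B$ with $\B v\in\mathscr S_0$. If $v$ is in the form domain and $(\mathcal P_0-\alpha_0^2)v\in\mathscr S_0$, then $v\in\mathscr S$, with uniform bounds. This follows from \eqref{ims} with truncations of the weights $\langle\sigma\rangle^k$, by induction on $k$. Differentiating in $(y,\eta)$, we see that $\mathbf e_0$ is smooth with values in $\mathscr S$. In the same way, the reduced resolvent maps smooth $\mathscr S_0$-valued symbols to smooth $\mathscr S$-valued symbols, uniformly in $\varepsilon$.

\emph{Step 2: reduction to the surface.} There are compactly microlocalized operators $\mathsf J=\Op(\sum_{j<N_1}h^j\mathbf e_j)$ and $\mathsf A=\Op(\sum_{j<N_1}h^j\alpha_j)$, with $\mathscr S$-valued $\mathbf e_j$ and scalar $\alpha_j$, such that
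\[
\mathcal P\mathsf J-\mathsf J\mathsf A^2=O(h^{N_1})\qquad\text{microlocally in }\Omega=\{\tfrac12<|\eta|<2\}.
\]
Here all symbols are cut off outside $\Omega$. Indeed, suppose that the error is $h^j$ times an operator with $\mathscr S_0$-valued principal symbol $\mathbf r_j$. It is improved by solving
\[
(\mathcal P_0-\alpha_0^2)\mathbf e_j=2\alpha_0\alpha_j\mathbf e_0-\mathbf r_j,
\]
where $\alpha_j$ is chosen to make the right-hand side orthogonal to $\mathbf e_0$.

Define $\mathsf Kv=\varepsilon^{-1/2}\chi(x)(\mathsf Jv)(x/\varepsilon,y)$, which belongs to the domain of $P$. The region $\sigma\geq\varepsilon^{-1/2}$ contributes $O(h^\infty)$. Hence, for bounded $v$ microlocalized in a compact subset of $\Omega$,
\begin{equation}\label{intertwine}
\|\varepsilon^2P\mathsf Kv-\mathsf K\mathsf A^2v\|=O(h^{N_1}).
\end{equation}
Let $v_0$ be a normalized Gaussian coherent state at the initial unit covector $z_0$ of $\Gamma$, and put $v(s)=e^{-is\mathsf A/h}v_0$. Since $\mathsf A-\mathsf A^*=O(h)$, this is bounded for $0\leq s\leq S$. By Egorov's theorem it is microlocalized on the $\alpha_0$-trajectory of $z_0$. In the limit, that trajectory follows $\Gamma$ at speed $\kappa\sqrt{\mu_1}$, and by \eqref{distance} it does not leave $\Gamma$. Thus $|v(s)|_\omega=O(h^\infty)$, and likewise $\|\one_\omega\mathsf Kv(s)\|=O(h^\infty)$. By \eqref{intertwine}, the function $w(t)=\mathsf Kv(ht/\varepsilon)$ satisfies $\|(\partial_t^2+P)w\|=O(\lambda^2h^{N_1})$. Also $\|w(0)\|\to1$.

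\emph{Step 3: an exact wave.} Let $\Pi=\one_{\sqrt P>\lambda}$ and $E=\alpha_0(z_0)^2$, so that $E\to\mu_1$. On the range of $\Pi$ we have $\varepsilon^2P-E\geq c>0$. Hence \eqref{intertwine} gives
\[
\|\Pi\mathsf Kv\|\lesssim\|\Pi\mathsf K(\mathsf A^2-E)v\|+h^{N_1}.
\]
A coherent state satisfies $|(\mathsf A^2-E)^{2N_1}v_0|=O(h^{N_1})$. Iterating, we find that $\Pi\mathsf Kv_0$ and $\Pi\mathsf K\mathsf Av_0$ are $O(h^{N_1})$.

Let $u$ be the wave with data $(1-\Pi)(w(0),\partial_tw(0))$. It has frequency at most $\lambda$, and $\E[u]\gtrsim1$. For $0\leq t\leq\tau\lambda^{\beta/2}$, Duhamel's formula gives $\|u(t)-w(t)\|\lesssim\lambda^{2+\beta}h^{N_1}$. By \eqref{gamma} and \eqref{interp} with $B=\one_\omega$,
\[
|\Obs u(t)|_\omega\lesssim\lambda^{\nu+1}\big(\lambda^{2+\beta}h^{N_1}\big)^{1/(\nu+2)} .
\]
Taking $N_1$ large and normalizing $u$ completes the proof.\qed

\section{Consequences and a model planet}\label{sec:cons}

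\subsection{Normal modes and long-time averages}

\begin{corollary}\label{cor}
Assume \eqref{R} and $L(\omega)<\infty$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that every eigenfunction $\triangle_g\varphi=\lambda^2\varphi$ satisfies
\[
|\Obs\varphi|_\omega^2\geq c\big(|\Obs\varphi|^2+\lambda^{2\nu+1}\|\varphi\|^2\big).
\]
\item[(b)] Let $s>\frac12$. There are $C,T_0$ such that, for $T\geq T_0$, every solution with $\E[\triangle_g^{s/2}u]<\infty$ satisfies
\[
\E[u]\leq\frac CT\int_0^T|\Obs u|_\omega^2\,dt+CT^{-(4s-2)/\beta}\,\E[\triangle_g^{s/2}u].
\]
\end{enumerate}
\end{corollary}

Part (b) is a Ces\`aro estimate of the kind considered in~\cite{dHKT,dHKT2}, here for a fixed sensor and with a rate.

\begin{proof}
For (a), apply \eqref{obs} to $e^{-it\lambda}\varphi$. For (b), estimates \eqref{gamma} and \eqref{LP} give $\int_0^T|\Obs u|^2\lesssim T\E[\triangle_g^{1/4}u]$ for $T\geq1$. This also defines $\Obs u$ by density. Fix $\tau>L(\omega)/c_\ast$ and split $u$ at the frequency $\lambda=(T/\tau)^{2/\beta}$. Apply \eqref{obs} to the lower part. The upper part $u^\sharp$ satisfies $\E[u^\sharp]\lesssim\E[\triangle_g^{1/4}u^\sharp]\leq\lambda^{1-2s}\E[\triangle_g^{s/2}u]$.
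\end{proof}

\subsection{Proof of Theorem~\ref{ball}}

\paragraph{Setting.}
With $|z|=\cos x$ the metric is $dx^2+\cot^2x\,G$, and $\nu=(n+1)/2$. Geodesics satisfy $\dot x^2+|\eta|^2\tan^2x=1$ with $|\eta|$ constant, so all of them reach $M$. Hence Corollary~\ref{cor}(a) applies with $\omega=M$.

For a polynomial $p$, with $\Delta$ the Euclidean Laplacian,
\[
\triangle_g\big((1-|z|^2)^\nu p\big)=(1-|z|^2)^\nu\big(-(1-|z|^2)\Delta+(n+3)\,z\cdot\nabla+(n+1)^2\big)p .
\]
The functions $(1-|z|^2)^\nu p$ lie in the domain and are dense in $L^2(X)$. The operator on the right is triangular on the products of $|z|^{2k}$ with harmonic polynomials of degree $l$. The eigenvalues in angular degree $l$ are therefore
\[
\lambda_{j,l}^2=j^2-l(l+n-1),\qquad j=l+2k+n+1,\quad k\geq0 .
\]

We use a theorem of Kahane~\cite{Kah}, in the form given in~\cite[Section 8.4]{TW}. Let $\Xi\subset\R^2$ be uniformly separated. Suppose that the number of points of $\Xi$ in a disc of radius $R$ has an upper limit $o(R)$ as the centre tends to infinity. Then the exponentials with frequencies in $\Xi$ form a Riesz sequence in $L^2$ of every disc.

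By Section~\ref{sec:sum}, it suffices to prove \eqref{onlyR} for each $K$, for $T\geq\tau_1\lambda$ and large $\lambda$.

\emph{Step 1: counting modes.} Fix $D$. Let $\Xi_\lambda$ be the set of points
\[
\big(\lambda\lambda_{j,l},\pm\sqrt{l(l+n-1)}\big),\qquad|\lambda_{j,l}-\lambda|\leq1,\quad l\leq2D\lambda .
\]
These finite sets are uniformly separated. We claim that for each $R\geq1$ and all large $\lambda$, a disc of radius $R$ contains $O(\sqrt R)$ of their points.

Suppose that $(j,l)$ and $(j+p,l+q)$ give points of the same disc. Then $|q|\lesssim R$ and
\begin{equation}\label{count}
|p(2j+p)-q(2l+q+n-1)|\leq8R .
\end{equation}
Since $j$ and $j+p$ are at least $\lambda-1$, both $|p|$ and $|pj-ql|$ are bounded in terms of $R$ and $D$. For two such pairs, $j(p\tilde q-\tilde pq)$ is bounded, so it vanishes for large $\lambda$. All the pairs are thus integer multiples $k(p_0,q_0)$ of one primitive vector. Since $l/j$ stays away from $1$, we have $|p_0|<|q_0|$. The expression in \eqref{count} is then a quadratic polynomial in $k$ whose leading coefficient is a nonzero integer. So \eqref{count} holds for only $O(\sqrt R)$ values of $k$.

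It follows that the Riesz bounds of $\Xi_\lambda$ on a given disc are uniform for large $\lambda$. Indeed, for any sequence $\lambda_i\to\infty$, Kahane's theorem applies to a union of sufficiently distant translates of the sets $\Xi_{\lambda_i}$.

\emph{Step 2: observation of these modes.} Choose an open set $\omega_1\Subset\omega$ with $L(\omega_1)<\infty$, and $b\in C_c^\infty(\omega;[0,1])$ equal to $1$ near $\overline{\omega_1}$. Geometric control on the sphere~\cite{RT,BLR} gives $|H|_{\omega_1}\gtrsim|H|$ for all spherical harmonics $H$.

The operator $\Lambda$ now acts on all of $X$ and commutes with $P$. Let $u^\flat=\psi_0(\Lambda/\lambda)u$, where $\psi_0\in C_c^\infty([0,2D);[0,1])$ equals $1$ on $[0,D]$. Then $\gamma u^\flat=\sum e^{-it\lambda_{j,l}}H_{j,l}$, with $H_{j,l}$ a spherical harmonic of degree $l$. Corollary~\ref{cor}(a) for $M$ gives $\sum|H_{j,l}|^2\gtrsim\|u^\flat\|^2$.

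By finite speed of propagation, $|\cos(s\Lambda)\gamma u^\flat|_{\omega_1}\leq|b\gamma u^\flat|$ for $|s|\leq s_0$, with $s_0$ small. Apply Step~1 in the variables $(t/\lambda,s)$ at each point of $\omega_1$. This gives
\[
\int_0^{\tau_1\lambda}|b\gamma u^\flat|^2\,dt\gtrsim\lambda\sum|H_{j,l}|_{\omega_1}^2\gtrsim\lambda\|u^\flat\|^2 .
\]
Since $[b,\psi_0(\Lambda/\lambda)]=O(\lambda^{-1})$, estimate \eqref{gamma} gives $|b\gamma u^\flat|\leq|\gamma u|_\omega+O(\lambda^{-1/2})$. Translating in time, we obtain for $T\geq\tau_1\lambda$
\begin{equation}\label{flat}
\int_0^T|\gamma u|_\omega^2\,dt\geq c_DT\|u^\flat\|^2-O(T/\lambda).
\end{equation}

\emph{Step 3: conclusion.} If $|\gamma u(t)|>K$ throughout $[0,T]$, then \eqref{onlyR} is immediate. Otherwise consider $v=\one_{\Lambda\geq D\lambda}u(t)$ at a time when $|\gamma u(t)|\leq K$. For $D$ large in terms of $K$, and $\lambda$ large, \eqref{tight} gives $\|\chi v\|\leq1/4$. We also have $\|(1-\chi)v\|\leq1/4$, because $\|\tan x\,\Lambda v\|^2\leq q[v]\leq(\lambda+1)^2$. Thus $\|u^\flat\|\geq1/2$, and \eqref{flat} implies \eqref{onlyR}.\qed

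\begin{remark}\label{rem:R}
In this model, successive reflections of a ray advance along a great circle by the angle $\pi(1-|\eta|/\sqrt{1+|\eta|^2})\in(0,\pi]$. Every cap larger than a hemisphere therefore satisfies \eqref{R}. This persists under small smooth perturbations of $g$ supported in a fixed compact subset of $X^\circ$, since shallow rays are unchanged and the other initial conditions form a compact set. Theorem~\ref{main} thus applies to planets without symmetry.

On the other hand, some hypothesis on the interior is needed. A quasimode of infinite order supported in a fixed compact subset of $X^\circ$ can be projected on a window $\W_\lambda$. By \eqref{interp}, the resulting wave has a trace of size $O(\lambda^{-\infty})$ on all of $M$ for polynomially long times.
\end{remark}

\appendix
\section{Unique continuation from part of the boundary}\label{app}

\begin{lemma}\label{uc}
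If $\varphi$ belongs to an eigenspace of $\triangle_g$ and $\Obs\varphi=0$ on a nonempty open set $\omega\subset M$, then $\varphi=0$.
\end{lemma}

\begin{proof}
In the proof of Lemma~\ref{trace}, $F$ is now a tangential differential expression in $U$, and $A(0)=0$ on $\omega$. Each integration of \eqref{volterra} from $0$ gains one power of $s$ in $C^\infty_{\rm loc}(\omega)$. Hence $\varphi$ and its derivatives vanish to infinite order at $\omega$.

We return to the unconjugated function and put $\rho=\kappa x^{1/\kappa}$. For the metric
\[
\hat g=(\kappa x)^{-2}g=\rho^{-2}(d\rho^2+g_1),
\]
the eigenvalue equation implies the pointwise bound $|\triangle_{\hat g}\varphi|\leq C(|\varphi|+|\nabla\varphi|_{\hat g})$. Take normal coordinates $y$ at a point of $\omega$, and dilate $(\rho,y)$ so that a small half-ball becomes the unit half-ball. By the assumptions in \eqref{metric}, $\hat g$ is then as close as we wish to the hyperbolic metric $g_{\mathbb H}$. This holds uniformly, with any fixed number of covariant derivatives.

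Let $\Upsilon=\operatorname{arcsinh}\big((1-\rho^2-|y|^2)/(2\rho)\big)$ be the hyperbolic distance to the unit hemisphere. Its hyperbolic Hessian is $\tanh\Upsilon\,(g_{\mathbb H}-d\Upsilon^2)$. Hence, on $\{\Upsilon>1\}$ and for the metric $\hat g$,
\[
\nabla^2\Upsilon(\xi,\xi)+\nabla^2\Upsilon(\nabla\Upsilon,\nabla\Upsilon)\geq c>0\qquad\text{whenever }\xi\perp\nabla\Upsilon,\ |\xi|=|\nabla\Upsilon| .
\]
Under this condition, H\"ormander's Carleman estimate~\cite[Chapter VIII]{Hor} gives, for large $\zeta$ and with norms taken for $\hat g$,
\[
\zeta^3\|e^{\zeta\Upsilon}v\|^2+\zeta\|e^{\zeta\Upsilon}\nabla v\|^2\leq C\|e^{\zeta\Upsilon}\triangle_{\hat g}v\|^2
\]
for $v$ supported in a ball of radius $1/2$ centred in $\{\Upsilon\geq2\}$. The constants are uniform, because hyperbolic isometries carry the metrics and weights on these balls, up to additive constants in the weights, to a bounded family on one ball.

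Sum these estimates with a uniformly locally finite partition of unity, and absorb the commutators. The estimate then holds for all smooth $v$ supported in $\{\Upsilon\geq2\}$ that vanish to infinite order at $\rho=0$. All integrals converge since $e^\Upsilon\lesssim1/\rho$.

Take $v=\theta(\Upsilon)\varphi$, with $\theta=0$ on $(-\infty,2]$ and $\theta=1$ on $[3,\infty)$. After absorbing the lower order terms, the right-hand side is $O(e^{6\zeta})$. Letting $\zeta\to\infty$ gives $\varphi=0$ on $\{\Upsilon>4\}$. Interior unique continuation on the connected manifold $X^\circ$ finishes the proof.
\end{proof}

\end{document}
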